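# The Minimax Regret of Option Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for reinforcement learning with options usually assume that the options are given. We determine what it costs to find them. A learner faces $m$ episodic tasks with $S$ states and $A$ actions and plays at least $K$ episodes of each. Rewards and transitions may change arbitrarily between tasks. If an unknown set of $O$ options with $S_{\mathcal O}$ decision states is optimal in every task, the minimax regret is

$$\widetilde\Theta\left(m\min\left\{K,\ \sqrt{SAK},\ \sqrt{\Big(S_{\mathcal O}O+\frac{S^2AO}{m}\Big)K}\right\}\right)$$

for all $m$ and $K$. One algorithm attains this rate without knowing $O$ or $S_{\mathcal O}$, and it competes with every option set even when none is optimal. The algorithm sometimes stays in a task for much longer than $K$ episodes, and it takes exponential time. We show that neither feature can be removed in general, the second under the learning-with-errors assumption.

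## 1 Introduction

Options (Sutton et al., 1999) let an agent replace many small decisions with a few large ones. Fruit and Lazaric (2017) quantified their effect on exploration. The regret with a given option set is the regret in a semi-Markov decision process (SMDP), plus a linear term for the value that the options give up. They proposed turning such a bound into an objective for option discovery. Later analyses need less knowledge about the options (Fruit et al., 2017) or learn the inner policies of given subtasks (Drappo et al., 2024; Jonsson et al., 2026), but the hierarchy remains an input. Discovery methods (e.g., McGovern and Barto, 2001; Bacon et al., 2017; Lintunen and Machado, 2026) are supported mostly by experiments. This leaves a basic question: do options still pay off once the cost of finding them is counted?

The closest results concern transfer across tasks. Brunskill and Li (2014) solve a batch of i.i.d. tasks and then select options greedily to reduce a PAC bound. Chua et al. (2023) recover a hierarchy, under diversity conditions, when the dynamics of the tasks differ only at a few exits. Ye et al. (2023) pre-train a collection of whole policies, with a regret governed by the number of MDPs needed to cover the task distribution. Azizi et al. (2022) study bandit tasks of fixed length whose optimal arms lie in a small set. To our knowledge, no earlier result matches upper and lower bounds for the discovery of general options.

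In this paper, we give such bounds for arbitrary sequences of episodic tasks, with no separation, diversity or shared-dynamics condition. The learner may prolong a task, and every episode counts in its regret. We first show that one low-regret run with primitive actions can test all option sets, and we build a discovery algorithm on this test (Sect. 3). Its regret is bounded by the minimum over option sets of an explicit objective, and we prove a matching lower bound (Sect. 4). We then show that discovery can fail if tasks cannot be prolonged or computation is limited to polynomial time (Sect. 5). Sect. 6 gives an example. Full proofs are in the appendices.

## 2 Preliminaries

**Tasks and options.** We fix a set $\mathcal S$ of $S$ states, an initial state $s_0\in\mathcal S$, and a set $\mathcal A$ of $A\ge2$ actions. A *task* $M$ gives each pair $(s,a)$ a joint distribution of a reward $r\ge0$ and a successor $s'\in\mathcal S\cup\{\bot\}$. An episode starts in $s_0$ and ends at $\bot$. We write $V^*(M)$ for the optimal expected return.

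**Assumption 1.** In each task, the graph of possible transitions is acyclic, and the total reward from any state under any policy is at most 1 almost surely.

The graph is unknown and may change between tasks. Finite-horizon MDPs are covered by including time in the state and rescaling the rewards.

An option $o$ consists of an initiation set, a termination probability $\beta_o:\mathcal S\to[0,1]$ and a policy $\pi_o:\mathcal S\to\mathcal A$. For a set $\mathcal O$ of $O$ options, the *decision states* $\mathcal S_{\mathcal O}$ are $s_0$ and the states where some option can start or stop. Some option must be available in each of them. Their number is $S_{\mathcal O}$, and we call $S_{\mathcal O}O$ the *size* of $\mathcal O$. Let $V^{\mathcal O}(M)$ be the best expected return achievable by choosing only options. The *loss* of $\mathcal O$ is

$$L(M,\mathcal O)=V^*(M)-V^{\mathcal O}(M)\in[0,1].$$

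We call $\mathcal O$ *normal* if every option can start in every decision state and runs exactly until the next decision state or the end of the episode.

**Proposition 1** (see Sutton et al., 1999). *Making $\mathcal O$ normal, with the same policies and decision states, does not increase its loss in any task. For normal $\mathcal O$, the induced SMDP $M_{\mathcal O}$ is a task with $S_{\mathcal O}$ states and $O$ actions that satisfies Assumption 1.*

*Proof.* An agent using the normal set can toss the original termination coins itself and reselect the current option whenever it would have continued. In $M_{\mathcal O}$, the reward of an option is the sum of its primitive rewards, and its successor is the next decision state or $\bot$. Both parts of Assumption 1 are inherited. ∎

From now on all option sets are normal. Given a prior $\nu$ on option sets, the *description length* of $\mathcal O$ is $\ell(\mathcal O)=1+\ln(1/\nu(\mathcal O))$. The *default prior* picks the number $O$ with probability $2^{-O}$, and then picks the decision states and the $O$ policies uniformly. It gives

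$$\ell(\mathcal O)\le 5\,SO\ln A.\tag{1}$$

**Learning across tasks.** A sequence of tasks $M_1,\dots,M_m$ is fixed in advance and hidden from the learner. The learner plays them in order and observes all states and rewards. It plays a finite number $n_j\ge K$ of episodes of $M_j$, deciding when to move on, and it cannot return.

**Definition 1.** Let $v_{j,t}$ be the expected return of episode $t$ of task $j$, given everything before that episode. The regret is

$$\Delta=\mathbb E\Big[\sum_{j=1}^m\sum_{t=1}^{n_j}\big(V^*(M_j)-v_{j,t}\big)\Big].$$

Every term is nonnegative, so extra episodes help only through what they teach. There is no free training phase. We write $L_j(\mathcal O)=L(M_j,\mathcal O)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\widetilde\Theta$ hides powers of $\ln(SAmK)$.

## 3 Option Discovery by Audits

The algorithm, ODA (Fig. 1), keeps a weight on every option set. It uses two subroutines. LEARN minimizes regret in one task, and AUDIT flags the option sets whose loss is large. The parameters are

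$$T=mK,\qquad I=\lfloor\log_2T\rfloor+1,\qquad \iota=2\ln(4SAT),$$

$$\Lambda=120^2I\iota,\qquad \kappa=\Lambda SA\ln(em),\qquad \delta=\frac1{2T}.$$

> **Input:** $\mathcal S,\mathcal A,m,K$ and a prior $\nu$.
>
> **For** stages $N=1,4,16,\dots$ **do**
>
> If $N>m$, run LEARN with primitive actions for $K$ episodes of every remaining task.
>
> Otherwise, reset the weights to $\nu$ and set $\varepsilon_N=\sqrt{\kappa N/T}$ and $u_N=\varepsilon_Nm/N$. Treat each new task $M$ as follows, until this stage has recorded $N$ failures.
>
> 1. Draw $\varepsilon$ uniformly from $[\varepsilon_N,\varepsilon_N+u_N]$ and run AUDIT($\varepsilon$). An option set is *rejected* if it is flagged or its size exceeds $SAN/m$.
> 2. Independently, draw $\mathcal O$ in proportion to the weights. Then halve the weight of every rejected set.
> 3. If $\mathcal O$ is not rejected, run LEARN in $M_{\mathcal O}$ for $K$ episodes. Otherwise, record a *failure* and run LEARN in $M$ for $K$ episodes.

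*Figure 1: ODA.*

The weight update is that of weighted majority (Littlestone and Warmuth, 1994). Tests of random precision are also used in non-stationary learning (Auer et al., 2019; Wei and Luo, 2021).

**Learning one task.** LEARN has a parameter $\lambda$. It splits the samples of each pair $(s,a)$ into consecutive batches of sizes $1,2,4,\dots$. Let $\widehat E_{s,a}$ be the average over the last completed batch, let $B(s,a)$ be the size of that batch, and let $b(s,a)=\iota/(\lambda B(s,a))$. Before each episode, LEARN computes

$$\overline Q(s,a)=\min\big\{2,\ \widehat E_{s,a}[r+\overline V(s')]+3b(s,a)\big\},\qquad \overline V(s)=\max_a\overline Q(s,a),\tag{2}$$

and then acts greedily. Here $\overline Q=2$ for unvisited pairs, and all value functions vanish at $\bot$. The recursion is well defined because the observed transitions form an acyclic graph.

**Lemma 1.** *In a task with $P\le SA$ state–action pairs, LEARN with $\lambda=\min\{1/120,\sqrt{PI\iota/K}\}$ has expected regret at most $\sqrt{\Lambda PK}$ over $K$ episodes.*

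ODA uses this $\lambda$ outside audits. The lemma combines known ideas: the $1/B$ bonus and approximate optimism of Lee and Oh (2025), and the decoupling argument of Zhang et al. (2024). We prove it in App. A because the audit needs its intermediate estimates.

**Auditing all option sets.** For $\varepsilon>1$, AUDIT($\varepsilon$) does nothing and flags no set. Otherwise it runs LEARN with primitive actions and $\lambda=\varepsilon/120$ for $\lfloor\Lambda SA/\varepsilon^2\rfloor$ episodes. It keeps the estimates from the episode in which $\overline V(s_0)$ was smallest. For each option set $\mathcal O$, it then solves the intra-option recursion

$$\widetilde Q(s,o)=\min\big\{1,\ \widehat E_{s,\pi_o(s)}[r+\widetilde V(s',o)]+b(s,\pi_o(s))\big\},\tag{3}$$

$$\widetilde V(s,o)=\begin{cases}\max_{o'\in\mathcal O}\widetilde Q(s,o')&\text{if }s\in\mathcal S_{\mathcal O},\\ \widetilde Q(s,o)&\text{otherwise,}\end{cases}$$

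with $\widetilde Q=1$ for unvisited pairs. It flags $\mathcal O$ if $\overline V(s_0)-\widetilde V(s_0,\cdot)>50\lambda$.

**Lemma 2.** *Let $\varepsilon\ge\sqrt{\Lambda SA/T}$. AUDIT($\varepsilon$) uses at most $\Lambda SA/\varepsilon^2$ episodes and has expected regret at most $\Lambda SA/\varepsilon$. For any fixed $\mathcal O$ of size at most $SA$:*

- *if $L(M,\mathcal O)\ge\varepsilon$, then $\mathcal O$ is flagged with probability at least $1-\delta$;*
- *if $L(M,\mathcal O)\le\varepsilon/120$, then $\mathcal O$ is flagged with probability at most $\delta$.*

The audit never executes a candidate option, and it need not estimate poor options accurately. The bonus in (2) is three times that in (3), which keeps the optimistic value of any option set below roughly the midpoint of its true value and $\overline V(s_0)$. Once $\overline V(s_0)$ is close to $V^*$, half of each loss is therefore visible. This is why the regret of an audit scales as $1/\varepsilon$ rather than $1/\varepsilon^2$, whatever the number of candidates.

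## 4 Regret Analysis

Let $\Gamma=\ln^3(4SAmK)$ and define the objective

$$F(\mathcal O)=K\sum_{j=1}^mL_j(\mathcal O)+m\sqrt{\Gamma\,S_{\mathcal O}O\,K}+\sqrt{\Gamma\,\ell(\mathcal O)\,SA\,mK}.\tag{4}$$

**Theorem 1.** *For every prior, all $m,K\ge1$ and every sequence of tasks, the regret of ODA satisfies*

$$\Delta\lesssim\min\Big\{m\sqrt{\Gamma SAK},\ \inf_{\mathcal O}F(\mathcal O)\Big\}.$$

*Moreover, $\mathbb E[n_j]\le2K$ for every task $j$.*

*Proof.* The full proof is in App. B. Because $\varepsilon$ is uniform, the probability of rejecting an option set is roughly proportional to its loss, truncated at $u_N$. Hence the regret of a stage is controlled by its number of failures. The weights in turn bound the failures in terms of any comparison set.

*The bound.* The first two terms of (4) play the roles of the two terms in Corollary 1 of Fruit and Lazaric (2017): the value given up and the cost of learning in the SMDP. The third is the price of discovery. It grows only as $\sqrt m$, and it gives a regret interpretation to description-length criteria for hierarchies (Thrun and Schwartz, 1995; Solway et al., 2014). ODA attains the best trade-off between the three terms without knowing any of them. If the tasks share no useful options, it still attains the minimax rate of learning each task from scratch, up to logarithms.

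**Theorem 2.** *Let $S\ge8$, $A,O\ge2$, $1\le S_{\mathcal O}\le S$ and $m,K\ge1$. For every learner, there are a distribution over tasks and a set of at most $O$ options with at most $S_{\mathcal O}$ decision states that has zero loss in all these tasks, such that on $m$ i.i.d. tasks*

$$\Delta\gtrsim m\min\left\{K,\ \sqrt{SAK},\ \sqrt{\Big(S_{\mathcal O}O+\frac{S^2AO}{m\ln^2S}\Big)K}\right\}.$$

*Proof.* The full proof is in App. C. Each task hides one good arm among about $SA$ leaves of a randomly labelled tree. The path to that arm is short, so one option can contain the solutions of about $S/\ln^2S$ such tasks. The learner must search for each solution separately.

*The bound.* Theorem 2 applies to all learners, including those that never represent options. Combining it with Theorem 1, with (1), and with the bound $\Delta\le2mK$ for ODA gives our main result.

**Corollary 1.** *Let the parameters be as in Theorem 2. Over task sequences in which some set of at most $O$ options with at most $S_{\mathcal O}$ decision states has zero loss, the minimax regret is*

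$$\widetilde\Theta\Big(m\min\big\{K,\sqrt{P_mK}\big\}\Big),\qquad P_m=\min\Big\{SA,\ S_{\mathcal O}O+SA\cdot\frac{SO}{m}\Big\}.$$

Thus $P_m$ is the effective number of state–action pairs per task. When $S_{\mathcal O}O\ll SA$, there are three regimes, up to logarithms.

| Number of tasks | $P_m$ | Worst-case effect of discovery |
|---|---|---|
| $m\le SO$ | $SA$ | No gain over primitive actions |
| $SO\le m\le S^2A/S_{\mathcal O}$ | $S^2AO/m$ | The gain grows with $m$ |
| $m\ge S^2A/S_{\mathcal O}$ | $S_{\mathcal O}O$ | As good as being given the options |

The rate is the same for i.i.d. tasks and for arbitrary sequences.

## 5 What Discovery Requires

**Prolonging tasks.** ODA at most doubles the expected length of a task, but a few of its audits are long. Without them, even one option may be impossible to discover.

**Theorem 3.** *Let $A=2$, let $S$ exceed a universal constant, and let $K\ge1$ and $m\le2^{S^{1/3}}$. For every learner that plays exactly $K$ episodes per task, there is a sequence of tasks, all solved optimally by one option with one decision state, on which*

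$$\Delta\gtrsim m\min\Big\{K,\ \frac{S}{\ln S\,\ln(2m)}\Big\}.$$

For example, take $K=S$ and $m=S^2$. Up to logarithms, the regret per task is then of order $K$ without prolongation and at most of order $\sqrt K$ with it. For $K\le\sqrt S$, the regret without prolongation stays linear for $2^{S^{1/3}}$ tasks.

The proof (App. D) makes the option the key of a key-alternating cipher (Bogdanov et al., 2012; Lampe et al., 2012) whose permutations are redrawn in every task. Exponential lower bounds were known for dynamics that change after every episode (Tian et al., 2021). Here the option stays hidden even with a nearly linear number of episodes in each task.

**Computation.** ODA enumerates option sets. Selecting options to minimize planning time is NP-hard (Jinnai et al., 2019), but this does not exclude an efficient learner that gains the same benefit in another way. We exclude it under the learning-with-errors (LWE) assumption of Regev (2009).

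**Assumption 2.** Fix any integer $C\ge3$, and let $q$ be the least prime above $n^C$. Let $\theta\in\mathbb Z_q^n$ be uniform. Consider polynomially many samples $(\alpha,\langle\alpha,\theta\rangle+e)\in\mathbb Z_q^n\times\mathbb Z_q$, with independent uniform $\alpha$ and independent rounded Gaussian errors $e$ of standard deviation $\sqrt n$. No polynomial-time algorithm distinguishes them from uniform samples with constant advantage for all large $n$.

**Theorem 4.** *Suppose Assumption 2 holds. Fix $\gamma\in(0,1)$, polynomials $m=m(S)$ and $K=K(S)$, and a learner whose total running time is polynomial in $S$. The learner may prolong tasks. For infinitely many $S$, there is a sequence of tasks with $A=2$, all solved optimally by one option with one decision state, on which*

$$\Delta\ge\frac m{64}\min\big\{K,\sqrt{S^{1-\gamma}K}\big\}.$$

In the worst case, an efficient learner therefore gains almost nothing over starting each task from scratch. The reduction (App. E) follows the idea of encoding noisy linear equations in changing dynamics, which Abbasi-Yadkori et al. (2013) used with parities.

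## 6 Illustrative Example

Consider $D$ rooms that are crossed in a fixed order. Each has about $S/D$ states and is entered through one doorway. The transitions and rewards inside the rooms are redrawn in every task. Suppose there are two fixed skills such that, in every task, each room is crossed optimally by one of them. The learner knows neither the skills nor the doorways.

No two tasks need to share a model, and the optimal behavior can take $2^D$ forms. A library of whole policies may therefore need $2^D$ entries. However, the two skills form an option set of size $2D$ with zero loss. By Theorem 1, the regret of ODA per task is at most of order $\sqrt{(D+S^2A/m)K}$, up to logarithms. After polynomially many tasks, the size of the rooms affects it only through those logarithms.

## 7 Conclusions

We determined the minimax regret of option discovery up to logarithmic factors. We also gave an objective, (4), whose minimum is attained online up to a constant. Finding $O$ arbitrary options costs about as much as learning $SO$ unrelated tasks over the same total time. Theorem 4 shows that efficient discovery needs more structure than the existence of good options.

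Two questions remain open. First, our analysis uses acyclic episodes, and we have not treated the average-reward setting of Fruit and Lazaric (2017). Second, Theorem 3 separates the two protocols only when $K$ is below about $S^2$. We do not know whether prolongation is necessary for much longer tasks.

## A Analysis of the Subroutines (Lemmas 1 and 2)

A pair is visited at most once per episode. For a run of at most $T$ episodes, we may therefore draw in advance $I$ independent batches for each pair, of sizes $2^0,\dots,2^{I-1}$. The symbols $E$ and $\operatorname{Var}$ refer to the true distribution of $(r,s')$ at the pair under consideration.

If $Y$ takes values in an interval of length at most $1/\lambda$, then the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$E\exp\big(\pm\lambda(Y-EY)-\lambda^2\operatorname{Var}Y\big)\le1.\tag{5}$$

Hence, for a fixed such function $Y$ of $(r,s')$ and a fixed batch with bonus $b$, each of the two inequalities

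$$\pm(\widehat EY-EY)\le\lambda\operatorname{Var}Y+b\tag{6}$$

fails with probability at most $e^{-\iota}$. We also use that a $c$-Lipschitz map multiplies a variance by at most $c^2$.

### A.1 The optimistic values

**Lemma 3.** *Run LEARN for $n\le T$ episodes with $0<\lambda\le1/120$, in a task with $P\le SA$ pairs, and put $J=PI$. Let $\overline V_t$ and $v_t$ be the value estimate and the expected return in episode $t$. With probability at least $1-(J+3)e^{-\iota}$,*

$$\overline V_t(s_0)\ge V^*-\lambda\ \text{ for all }t,\qquad \sum_{t=1}^n\big(\overline V_t(s_0)-v_t\big)\le25\lambda n+\frac{22J\iota}{\lambda}.$$

*Proof.* **Step 1: Approximate optimism.** On $[0,1]$, let $f(v)=v-\lambda(2v-v^2)$. This function is increasing and 1-Lipschitz, with $f(0)=0$ and $v-\lambda\le f(v)\le v$. It also satisfies $Ef(Y)=f(EY)+\lambda\operatorname{Var}Y$.

Let $V^*(\cdot)$ and $Q^*$ be the optimal value functions. Take $Y=r+V^*(s')$, which lies in $[0,1]$ by Assumption 1. Apply (6) to $f(Y)$ for all $J$ batches. Except with probability $Je^{-\iota}$,

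$$\widehat Ef(Y)+b\ge Ef(Y)-\lambda\operatorname{Var}Y=f(Q^*(s,a)).$$

We prove $\overline V_t\ge f(V^*)$ by backward induction along the acyclic graph. If this holds at the successors of $s$, then $r+\overline V_t(s')\ge r+f(V^*(s'))\ge f(Y)$. Hence $\overline Q_t(s,a)\ge f(Q^*(s,a))$, which is also true when $\overline Q_t(s,a)=2$. Maximizing over $a$ completes the induction and proves the first claim.

**Step 2: Estimation errors.** Consider a step of episode $t$ at the pair $(s,a)$. From now on, let $Y=r+\overline V_t(s')\in[0,3]$. By (2) and the greedy choice of $a$,

$$\overline V_t(s)\le EY+\lambda\operatorname{Var}Y+\xi.\tag{7}$$

Here $\xi=2$ if the pair is unvisited. Otherwise $\xi=3b+e^+$, where $e^+$ is the positive part of $\widehat EY-EY-\lambda\operatorname{Var}Y$.

A batch of size $B$ is in use during at most $2B$ visits to its pair. Unvisited pairs therefore contribute at most $2P$ to $\sum\xi$, and bonuses contribute at most $6J\iota/\lambda$.

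To bound $\sum e^+$, we use the profile argument of Zhang et al. (2024). A *schedule* is a word of length $J$ in which each pair occurs $I$ times. Each prefix specifies how many batches of each pair are complete, and so defines a value function through (2). A *selector* assigns to each batch either one of the $J+1$ prefixes or nothing. There are at most $P^J(J+2)^J\le e^{2J\iota}$ choices of a schedule and a selector. For a fixed choice, let

$$Z=\sum_{\text{selected batches}}B\,\big(\widehat EY-EY-\lambda\operatorname{Var}Y\big),$$

where each $Y$ uses the value function of the selected prefix.

Expose the batches state by state, in reverse topological order. When the batches at $s$ are exposed, all these value functions are already determined at all possible successors of $s$. Thus (5) gives $\mathbb Ee^{\lambda Z}\le1$. By a union bound, $Z\le(2J+1)\iota/\lambda$ for all choices, except with probability $e^{-\iota}$.

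The actual order in which batches are completed extends to a schedule. For each batch, select the prefix giving its largest $e^+$ during the run. Select nothing if the batch was never used or this largest value is zero. Then $\sum e^+\le2Z\le6J\iota/\lambda$. Altogether,

$$\sum\xi\le13J\iota/\lambda.\tag{8}$$

**Step 3: Summing along episodes.** On $[0,3]$, let $\varphi(v)=v+4\lambda v^2$. Then $1\le\varphi'\le1+24\lambda\le3/2$ and $E\varphi(Y)=\varphi(EY)+4\lambda\operatorname{Var}Y$. By (7),

$$\varphi(\overline V_t(s))\le E\varphi(Y)-\tfrac52\lambda\operatorname{Var}Y+\tfrac32\xi\le E\varphi(Y)-\lambda\operatorname{Var}\varphi(Y)+\tfrac32\xi.$$

Apply (5) to $\varphi(Y)$ along the observed transitions, in time order. Except with probability $e^{-\iota}$, the sum over all steps satisfies

$$\sum\big[\varphi(\overline V_t(s))-\varphi(Y)\big]\le\tfrac32\sum\xi+\iota/\lambda.$$

Since $\varphi(Y)\le\varphi(\overline V_t(s'))+(1+24\lambda)r$, we can telescope within each episode. Writing $R_t\le1$ for the return and using $\varphi(v)\ge v$, we get

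$$\sum_t\big(\overline V_t(s_0)-R_t\big)\le24\lambda n+\tfrac32\sum\xi+\iota/\lambda.$$

Finally, (5) gives $\sum_t(R_t-v_t)\le\lambda n+\iota/\lambda$, except with probability $e^{-\iota}$. Adding these two bounds and using (8) proves the second claim. ∎

### A.2 Proof of Lemma 1

Our choice of $\iota$ ensures

$$(SAI+3+2S^2AI)\,e^{-\iota}\le\delta.\tag{9}$$

The failure event of Lemma 3 thus contributes at most $n\delta\le1/2$ to the expected regret. The expected regret over $n$ episodes is therefore at most

$$26\lambda n+23PI\iota/\lambda.\tag{10}$$

Take $n=K$. If $\lambda=\sqrt{PI\iota/K}$, this equals $49\sqrt{PI\iota K}$. Otherwise, the regret is at most $K\le120\sqrt{PI\iota K}$. ∎

### A.3 Proof of Lemma 2

The case $\varepsilon>1$ is immediate because losses are at most 1. Otherwise the run has $n=\lfloor SAI\iota/\lambda^2\rfloor\le T$ episodes. By (10), its expected regret is at most $49SAI\iota/\lambda\le\Lambda SA/\varepsilon$.

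Since $v_t\le V^*$ and $n\ge\frac{22}{23}SAI\iota/\lambda^2$, on the event of Lemma 3 the selected episode satisfies

$$V^*-\lambda\le\overline V(s_0)\le V^*+48\lambda.\tag{11}$$

Fix $\mathcal O$. Let $Q(s,o)$ and $V(s,o)$ solve (3) with the true expectation and no bonus, so that $V(s_0,\cdot)=V^{\mathcal O}$. Let $f$ be as above, and let $g(v)=v+2\lambda(2v-v^2)$. On $[0,1]$ we have

$$g(0)=0,\qquad 1\le g'\le\sqrt2,\qquad g(v)\le v+2\lambda,\qquad Eg(Y)=g(EY)-2\lambda\operatorname{Var}Y.$$

For each $(s,o)$, take $Y=r+V(s',o)\in[0,1]$ at the pair $(s,\pi_o(s))$. By (6), for all $s$, $o$ and all batches,

$$\widehat Ef(Y)+b\ge f(Q(s,o)),\qquad \widehat Eg(Y)-b\le g(Q(s,o)),\tag{12}$$

except with probability $2SOIe^{-\iota}$. Since $O\le SA$, (9) shows that (11) and (12) hold together with probability at least $1-\delta$. On this event, we claim that

$$f(V(s,o))\le\widetilde V(s,o)\le\tfrac12\big(g(V(s,o))+\overline V(s)\big).\tag{13}$$

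The left inequality follows by the induction of Step 1. For the right one, assume it at the successors of $s$ and put $a=\pi_o(s)$. We show that

$$2\widetilde Q(s,o)\le g(Q(s,o))+\overline Q(s,a).$$

If $\overline Q(s,a)=2$, this holds because $\widetilde Q\le1$ and $g\ge0$. Otherwise,

$$\begin{aligned}2\widetilde Q(s,o)&\le\widehat E\big[2r+g(V(s',o))+\overline V(s')\big]+2b\\&=\overline Q(s,a)+\widehat E\big[r+g(V(s',o))\big]-b\\&\le\overline Q(s,a)+\widehat Eg(Y)-b\\&\le\overline Q(s,a)+g(Q(s,o)).\end{aligned}$$

The third line uses $g'\ge1$, and the fourth uses (12). Bounding $\overline Q(s,a)$ by $\overline V(s)$, and maximizing over $o$ at decision states, proves (13).

With $L=L(M,\mathcal O)$, (11) and (13) give

$$\tfrac12L-\tfrac32\lambda\le\overline V(s_0)-\widetilde V(s_0,\cdot)\le L+49\lambda.$$

The middle quantity exceeds $50\lambda$ if $L\ge120\lambda=\varepsilon$, and it does not if $L\le\lambda$. ∎

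## B Analysis of ODA (Theorem 1)

In a stage with $N\le m$, abbreviate $u=u_N$. We have

$$u\varepsilon_N=\kappa/K,\qquad \delta\le\varepsilon_N\le u,\qquad KuN=T\varepsilon_N=\sqrt{\kappa NT}.\tag{14}$$

Lemma 2 applies because $\varepsilon_N\ge\sqrt{\Lambda SA/T}$. The expected length of an audit is at most $\Lambda SA\,\mathbb E[\varepsilon^{-2}]\le\Lambda SA/(u\varepsilon_N)\le K$. This proves $\mathbb E[n_j]\le2K$.

### B.1 The regret of one stage

Consider a task $j$ in a stage with $N\le m$, and condition on everything before it. Let $p_j$ be the probability of a failure. The regret in this task has four parts.

1. The audit costs at most $\Lambda SA\,\mathbb E[1/\varepsilon]=(\Lambda SA/u)\ln(1+m/N)\le K\varepsilon_N$.
2. After a failure, learning with primitive actions costs at most $\sqrt{\kappa K}\le Ku$. This contributes at most $Kup_j$.
3. Without a failure, learning in the SMDP costs at most $\sqrt{\Lambda SANK/m}\le K\varepsilon_N$ relative to $V^{\mathcal O}$, by Proposition 1 and Lemma 1.
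4. Without a failure, the options themselves cost $KL_j(\mathcal O)$.

To bound the fourth part, also condition on the sampled set $\mathcal O$, which is independent of the audit. An oversized set is always rejected and contributes nothing. Otherwise, let $p$ be its probability of rejection and let $L=L_j(\mathcal O)$.

If $L>\varepsilon_N+u$, then $p\ge1-\delta$, and the cost is at most $K\delta\le K\varepsilon_N$. If $L\le\varepsilon_N+u$, then

$$p\ge(1-\delta)\,\mathbb P(\varepsilon\le L)\ge\frac{(L-\varepsilon_N)_+}{2u},$$

so $KL\le K\varepsilon_N+2Kup$. Averaging over $\mathcal O$ bounds the fourth part by $K\varepsilon_N+2Kup_j$.

The task therefore costs at most $3K\varepsilon_N+3Kup_j$. Whether a task belongs to the stage is determined before that task starts, and the stage has at most $m$ tasks and $N$ failures. By (14), its expected regret, given that it starts, is at most

$$6\sqrt{\kappa NT}.\tag{15}$$

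A stage with $N>m$ costs at most $m\sqrt{\kappa K}$, so it also satisfies (15).

Stage $N>1$ starts only after $N/4$ failures, so every stage containing a task has $N<4m$. Summing (15) over these stages gives $\Delta\lesssim m\sqrt{\kappa K}$. This is the first bound, because $\kappa\lesssim\Gamma SA$.

### B.2 The probability that a stage ends

Fix a comparison set $\mathcal O^*$ with $\nu(\mathcal O^*)>0$. Let $k$ be its size, $\ell=\ell(\mathcal O^*)$ and $\mathcal L=\sum_jL_j(\mathcal O^*)$. Define

$$N^*=\max\Big\{10\ell,\ \frac{mk}{SA},\ \frac{(1200K\mathcal L)^2}{\kappa T}\Big\}.$$

Consider a stage with $N^*\le N\le m$, and condition on everything before it. Let $G$ count its failures, let $X$ count its rejections of $\mathcal O^*$, and let $W$ be the total weight.

Suppose a fraction $p$ of the weight is rejected in some task. Then $W$ is multiplied by $1-p/2$, and a failure occurs with conditional probability $p$. Since $(1-p/2)(1+p/2)\le1$, the process $W(3/2)^G$ is a supermartingale starting at 1. As $W\ge\nu(\mathcal O^*)2^{-X}$, the final counts satisfy

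$$\mathbb E\big[(3/2)^G2^{-X}\big]\le e^{\ell-1}.$$

The set $\mathcal O^*$ is not oversized in this stage. By Lemma 2, its conditional probability of rejection in task $j$ is at most $120L_j(\mathcal O^*)/u+\delta$. Since $m\delta\le1$,

$$\mathbb E\big[2^X\big]\le e^{120\mathcal L/u+1}.$$

The Cauchy–Schwarz inequality gives $\mathbb E[(3/2)^{G/2}]\le e^{\ell/2+60\mathcal L/u}$. From $N\ge N^*$ and (14), we have $\ell\le N/10$ and $\mathcal L/u\le N/1200$. Since $\frac12\ln\frac32\ge\frac15$, Markov's inequality yields

$$\mathbb P(G\ge N)\le e^{N/20+N/20-N/5}=e^{-N/10}.$$

### B.3 Computing the final bound

A stage with $N>m$ has no successor. Hence any stage $N\ge4N^*$ starts with probability at most $e^{-N/40}$. Summing (15) over powers of 4,

$$\Delta\le6\sqrt{\kappa T}\Big(\sum_{N<4N^*}\sqrt N+\sum_N\sqrt N\,e^{-N/40}\Big)\lesssim\sqrt{\kappa TN^*}\lesssim F(\mathcal O^*).\qquad∎$$

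## C The Lower Bound (Theorem 2)

We use the standard fact that a binomial variable with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$. We also use the following form of the bandit argument of Auer et al. (2002).

**Lemma 4.** *Let $N\ge2$, $n\ge1$ and $\zeta=\frac18\min\{1,\sqrt{N/n}\}$. Let $G$ be a random set of arms that contains each fixed arm with probability at most $1/N$. Rewards are Bernoulli, with mean $\frac12+\zeta$ on $G$ and $\frac12$ elsewhere. In $n$ rounds, any algorithm makes at least $n/4$ pulls outside $G$ in expectation. If $G$ is nonempty, its regret is therefore at least $\frac1{32}\min\{n,\sqrt{Nn}\}$.*

*Proof.* Let $n_G$ count the pulls in $G$, and let $\mathbb E_0$ refer to the bandit in which all means are $1/2$. We have $\mathrm{kl}(\frac12,\frac12+\zeta)\le4\zeta^2$. For fixed $G$, the chain rule and Pinsker's inequality give

$$\mathbb E_G[n_G]\le\mathbb E_0[n_G]+n\zeta\sqrt{2\,\mathbb E_0[n_G]}.$$

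The average of $\mathbb E_0[n_G]$ over $G$ is at most $n/N$. By Jensen's inequality, the average of the left side is at most $n/2+n\sqrt2/8\le3n/4$. ∎

Both constructions below are deterministic trees. A node–action pair that does not lead to a child is an *arm*. It ends the episode with a Bernoulli reward of mean $\frac12$, or $\frac12+\zeta$ for the one good arm. All other rewards are zero.

### C.1 The cost of using the options

Let

$$A'=\min\{A,O\},\qquad v=\min\Big\{S,\Big\lfloor\frac{O-1}{A'-1}\Big\rfloor\Big\},\qquad D=\min\{S_{\mathcal O},\lfloor S/v\rfloor\}.$$

A *block* is a tree with $v$ states and $A'$ actions per state. Any further actions duplicate the first one. A block has $v(A'-1)+1\le O$ exits.

Join $D$ blocks into a tree rooted at $s_0$ by attaching block roots to exits. Unused states end the episode. Let the block roots be the decision states, and let option $i$ lead to exit $i$ in every block. These options can reach every arm.

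The number of arms is $N=Dv(A'-1)+1\ge2$. If $D=\lfloor S/v\rfloor$, then $N\ge SA'/4$. Otherwise $D=S_{\mathcal O}$ and $v<S$, so $v(A'-1)\ge O/4$. In both cases, $N\ge\min\{SA,S_{\mathcal O}O\}/4$.

Draw the good arm uniformly and independently in each task. Applying Lemma 4 to the first $K$ episodes of each task gives

$$\Delta\gtrsim m\min\big\{K,\ \sqrt{SAK},\ \sqrt{S_{\mathcal O}OK}\big\}.\tag{16}$$

This holds even if the learner knows the options.

### C.2 The cost of finding the options

Fix an $A$-ary tree with $S-1$ nodes, filled breadth first. It has $(S-1)(A-1)+1\ge SA/2$ arms. The path to each arm has at most $h=\lceil\log_2S\rceil$ nodes.

A *type* consists of a bijection from the nodes to $\mathcal S\setminus\{s_0\}$ and a good arm. It defines a task in which all actions at $s_0$ lead to the root. Put

$$g=\Big\lceil\frac{S-1}{2h^2}\Big\rceil,\qquad d=\min\{m,gO\},\qquad n=K\lfloor m/d\rfloor,\qquad N=SA/8\ge2,$$

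and take $\zeta$ as in Lemma 4.

Split $d$ indices into at most $O$ groups of size at most $g$. Draw $d$ uniform types, conditioned on the paths to the good arms using disjoint states within each group. This event has positive probability because $gh\le S-1$. One policy per group can follow all the good paths of that group. Thus $O$ options, with the single decision state $s_0$, have zero loss in all $d$ types. The $m$ tasks are drawn independently and uniformly from these types.

Fix an index $i$ and condition on the other types. Let $U$ be the set of states on the other good paths in its group, so that $|U|\le(g-1)h$. For a bijection $\phi$, let $\rho(\phi)$ be the fraction of arms whose path avoids $U$. Its average over uniform $\phi$ satisfies

$$\bar\rho\ge1-\frac{h|U|}{S-1}\ge\frac12.$$

The bijection of type $i$ has density $\rho/\bar\rho$ with respect to the uniform distribution. It therefore has $\rho<1/4$ with probability at most $1/2$. Given this bijection, the good arm is uniform among the arms whose paths avoid $U$. When $\rho\ge1/4$, there are at least $N$ of them.

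Independently, index $i$ occurs at least $\lfloor m/d\rfloor$ times with probability at least $1/2$. Suppose both events hold, and also condition on the bijection and the sequence of indices. All other tasks can then be simulated without knowing the good arm of type $i$. The first $n$ episodes of type $i$ thus form a bandit problem to which Lemma 4 applies.

Summing over $i$ and using $n\ge mK/(2d)$,

$$\Delta\ge\frac d{128}\min\{n,\sqrt{Nn}\}\gtrsim m\min\left\{K,\ \sqrt{SAK},\ \sqrt{\frac{S^2AOK}{m\ln^2S}}\right\}.\tag{17}$$

This holds on average over the $d$ types, and hence for some fixed choice of them. The larger of (16) and (17) proves the theorem. ∎

## D Tasks of Fixed Length (Theorem 3)

**Step 1: Construction.** Let $H=\lceil\log_2m\rceil+5$. Let $w=2^h$ be the largest power of two not exceeding $S/(2H\log_2S)$. For large $S$, we have $w\ge\max\{96,16H\}$. Put $\eta=\min\{1,w/(96K)\}$, so that $1\le\eta K\le w/96$.

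A task is specified by permutations $\sigma=(\sigma_1,\dots,\sigma_H)$ of $\{0,1\}^h$ and a target $y\in\{0,1\}^h$. From $s_0$, the episode ends without reward with probability $1-\eta$. Otherwise it *enters* a computation whose register $x$ starts at 0. In round $i$, the agent takes $h$ binary actions, which are added modulo 2 to the successive bits of $x$. Then $x$ is replaced by $\sigma_i(x)$. After round $H$, the episode ends with reward $\mathbf 1\{x=y\}$.

The state consists of the round, the bit position and $x$. This uses $1+Hhw\le S$ states, and unused states end the episode.

Draw a uniform key $\theta=(\theta_1,\dots,\theta_H)$, and consider the option that plays $\theta_i\in\{0,1\}^h$ in round $i$. Let $\Phi(\sigma)$ be its final register. We compare two experiments, both of which draw fresh uniform $\sigma$ and $y$ in each task:

- The *null* experiment uses the target $y$.
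- The *planted* experiment ignores $y$ and uses the target $\Phi(\sigma)$.

In the planted experiment, the option is optimal in every task. The regret is then the expected number of entries without reward.

**Step 2: An unobserved round.** Work in the null experiment, where $\theta$ is independent of all tasks and observations. Fix a task, and let $X_i$ be the set of points at which $\sigma_i$ is evaluated during it. By the Chernoff bound, the task has more than $w/16$ entries with probability at most $(e/6)^{w/16}\le2^{-H}$. Otherwise, $|X_i|\le w/16$ for all $i$.

Define a forward path and a backward path by

$$x_1=\theta_1,\quad x_{i+1}=\sigma_i(x_i)\oplus\theta_{i+1},\qquad x'_H=\sigma_H^{-1}(y),\quad x'_i=\sigma_i^{-1}(x'_{i+1}\oplus\theta_{i+1}).$$

Call a round $i<H$ *free* if neither $x_i$ nor $x'_i$ lies in $X_i$.

Given everything except $\theta$, each of the two sequences $(x_i)_{i<H}$ and $(x'_i)_{i<H}$ consists of independent uniform points. If no round is free, one of the sequences has at least $(H-1)/2$ of its points in the corresponding sets $X_i$. When all $|X_i|\le w/16$, this has probability at most

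$$2\cdot2^{H-1}\cdot16^{-(H-1)/2}=4\cdot2^{-H}.$$

Thus every task has a free round, except with probability $5m2^{-H}\le5/32$.

**Step 3: Comparing the experiments.** Fix $\theta$, the learner's random bits and the coins that decide entries. Both experiments are now functions of a uniform list of $m$ pairs $(\sigma,y)$.

Take a list for which every task has a free round in the null experiment. In each task, take the first free round $i$ and exchange the values of $\sigma_i$ at $x_i$ and $x'_i$. Call the result $\sigma'$, and replace $(\sigma,y)$ by $(\sigma',\Phi(\sigma))$.

The exchange joins the forward path to the backward path, so $\Phi(\sigma')=y$. It changes no value that the learner evaluated. Hence the planted experiment on the new list produces the same observations as the null experiment on the old list.

This map is injective. The new list determines the observations through the planted experiment, and these determine the sets $X_i$. The forward and backward paths of $(\sigma',\Phi(\sigma))$ give the same unordered pair $\{x_i,x'_i\}$ in every round as before. We can therefore find the first free round, undo the exchange, and recover $y=\Phi(\sigma')$.

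All lists are equally likely. It follows that any event defined by the observations has planted probability at least its null probability minus $5/32$.

**Step 4: The regret.** In the null experiment, the observations in a task carry no information about $y$ before the first reward, other than that the previous attempts missed. The probability of any reward in that task is thus at most $\eta K/w\le1/96$. Also, the task has at least $\lfloor\eta K\rfloor$ entries with probability at least $1/2$.

In the planted experiment, each task therefore has at least $\lfloor\eta K\rfloor$ entries and no reward with probability at least $\frac12-\frac1{96}-\frac5{32}\ge\frac14$. Hence

$$\Delta\ge\frac m4\lfloor\eta K\rfloor\ge\frac m8\min\{K,w/96\}.$$

Some fixed key and task sequence attain this average. Since $w\gtrsim S/(\ln S\,\ln(2m))$, the theorem follows. ∎

## E Polynomial-Time Learners (Theorem 4)

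Choose an integer $C\ge\max\{3,2/\gamma\}$, and let $n$ and $q$ be as in Assumption 2. Put

$$h=\lceil\log_2q\rceil,\qquad S=nhq,\qquad N=\frac q{2n+1},\qquad \zeta=\tfrac18\min\{1,\sqrt{N/K}\}.$$

For large $n$, we have $N\ge\max\{2,S^{1-\gamma}\}$.

From each of $m$ samples $(\alpha,y)$, build a task with a register $x\in\mathbb Z_q$ that starts at 0. The steps are indexed by $(i,l)$, with $1\le i\le n$ and $0\le l<h$. At step $(i,l)$, action $a\in\{0,1\}$ adds $a2^l\alpha_i$ to $x$. The state consists of the step and the register. The only reward is a Bernoulli reward at the end. Its mean is $\frac12+\zeta$ if $x$ is within circular distance $n$ of $y$, and $\frac12$ otherwise.

Simulate the learner on these tasks. Among the first $K$ episodes of all tasks, let $Z$ be the fraction that end farther than $n$ from $y$. Output 1 with probability $Z$. This takes polynomial time, up to negligible sampling error.

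If the samples are uniform, each $y$ is independent of $\alpha$ and of the earlier tasks. Each final register value is then good with probability $1/N$. Lemma 4, with the final register values as arms, gives $\mathbb E[Z]\ge1/4$.

If the samples come from LWE, all errors have magnitude at most $n$ with probability $1-o(1)$. In that case, the option that plays the binary digits of $\theta$ is optimal in every task. Each episode counted by $Z$ then costs $\zeta$.

Suppose the theorem failed for all large $S$. The regret on every such sequence would be less than $\frac m{64}\min\{K,\sqrt{NK}\}=\zeta mK/8$. This would give $\mathbb E[Z]\le1/8+o(1)$ on LWE samples. The test would then have advantage $1/8-o(1)$, contradicting Assumption 2. ∎
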